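\documentclass[11pt]{article}
\usepackage[margin=1.05in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[colorlinks=true,linkcolor=blue,citecolor=blue]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{definition}{Definition}[section]
\theoremstyle{remark}
\newtheorem{remark}{Remark}[section]
\numberwithin{equation}{section}
\allowdisplaybreaks

\newcommand{\E}{\mathbb{E}}
\newcommand{\bF}{\mathbb{F}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\cO}{\mathcal{O}}
\newcommand{\cR}{\mathcal{R}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\bZ}{\mathbf{Z}}
\DeclareMathOperator{\Div}{div}

\title{\bf A Short Proof of Exact Controllability\\ for a Refined Stochastic Plate Equation}
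\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
L\"u and Wang proved that a refined stochastic plate equation on a bounded $C^4$ domain is exactly controllable at any time, using two controls in the diffusion terms on the whole domain and two controls on the whole boundary. Their proof rests on a space-time Carleman estimate for the fourth-order operator. We give a short proof of the same theorem, in the same spaces and with the same assumptions on the random coefficients. It uses a time-independent multiplier with a Gaussian weight. A Rellich identity for the Laplacian yields a scalar differential inequality, and an integrating factor turns this inequality into the observability estimate. We also prove the trace regularity and well-posedness needed to state the theorem.
\end{abstract}

\section{Introduction}

Fix $T>0$ and a complete filtered probability space $(\Omega,\cF,\mathbf F,\mathbb P)$, where $\mathbf F=\{\cF_t\}_{t\ge0}$ is the augmented natural filtration of a real standard Brownian motion $W$. For a Banach space $H$, we use the spaces $L^2_{\cF_t}(\Omega;H)$, $L^2_{\bF}(0,T;H)$, $L^\infty_{\bF}(0,T;H)$ and $C_{\bF}([0,T];L^2(\Omega;H))$ of \cite[Section 2.6]{LZ}. The first consists of the square integrable $\cF_t$-measurable random variables. The others consist of the adapted processes that are square integrable, bounded, and mean-square continuous, respectively.

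Throughout, $G\subset\mathbb R^n$, $n\ge1$, is a bounded domain whose boundary $\Gamma$ is of class $C^4$, with outward unit normal $\nu$. Put $Q=(0,T)\times G$, $\Sigma=(0,T)\times\Gamma$, and
\[
V=H^3(G)\cap H^2_0(G),\qquad X=V\times H^1_0(G).
\]
The dual $V^*$ is taken with pivot space $L^2(G)$. We write $(\cdot,\cdot)$ and $\|\cdot\|$ for the inner product and norm of $L^2(G)$.

We study the control system
\begin{equation}\label{eq:y}
\left\{
\begin{alignedat}{2}
&dy=\hat y\,dt+(a_3y+f)\,dW(t)&&\quad\text{in }Q,\\
&d\hat y+\Delta^2y\,dt=(a_1y+a_2\cdot\nabla y+a_5g)\,dt+(a_4y+g)\,dW(t)&&\quad\text{in }Q,\\
&y=h_1,\quad \partial_\nu y=h_2&&\quad\text{on }\Sigma,\\
&(y(0),\hat y(0))=(y_0,\hat y_0)&&\quad\text{in }G,
\end{alignedat}
\right.
\end{equation}
with $(y_0,\hat y_0)\in H^{-1}(G)\times V^*$. The standing assumptions on the coefficients are
\begin{equation}\label{eq:coef}
\begin{gathered}
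a_1,a_3,a_4\in L^\infty_{\bF}(0,T;W^{1,\infty}(G)),\qquad
a_2\in L^\infty_{\bF}(0,T;W^{2,\infty}(G;\mathbb R^n)),\\
a_5\in L^\infty_{\bF}(0,T;W^{3,\infty}(G)),
\end{gathered}
\end{equation}
and the admissible controls are
\begin{equation}\label{eq:controls}
(f,g,h_1,h_2)\in L^2_{\bF}\big(0,T;H^{-1}(G)\times V^*\times L^2(\Gamma)\times H^{-1}(\Gamma)\big).
\end{equation}

As in \cite{LW}, solutions of \eqref{eq:y} are defined by duality with a backward equation. Set $a_0=a_1-\Div a_2-a_4a_5$. For $\tau\in(0,T]$ and $U^\tau=(z^\tau,\hat z^\tau)\in L^2_{\cF_\tau}(\Omega;X)$, this adjoint equation is
\begin{equation}\label{eq:z}
\left\{
\begin{alignedat}{2}
&dz=\hat z\,dt+(Z-a_5z)\,dW(t)&&\quad\text{in }(0,\tau)\times G,\\
&d\hat z+\Delta^2z\,dt=(a_0z-a_2\cdot\nabla z-a_3\hat Z+a_4Z)\,dt+\hat Z\,dW(t)&&\quad\text{in }(0,\tau)\times G,\\
&z=\partial_\nu z=0&&\quad\text{on }(0,\tau)\times\Gamma,\\
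&(z(\tau),\hat z(\tau))=U^\tau&&\quad\text{in }G.
\end{alignedat}
\right.
\end{equation}
Write $U=(z,\hat z)$ and $\bZ=(Z,\hat Z)$. The standard theory of backward stochastic evolution equations (\cite{HP}, \cite[Section 4.2]{LZ}; the setting is recalled in Section \ref{sec:prelim}) gives a unique mild solution, and
\begin{equation}\label{eq:bsee}
|U|_{C_{\bF}([0,\tau];L^2(\Omega;X))}+|\bZ|_{L^2_{\bF}(0,\tau;X)}\le C|U^\tau|_{L^2_{\cF_\tau}(\Omega;X)}.
\end{equation}
The letter $C$ stands for positive constants depending only on $G$, $T$, $\tau$ and the coefficients.

The boundary controls are paired with
\[
\cC U=(\partial_\nu\Delta z,\ \Delta z|_\Gamma),\qquad\text{taken in the space}\qquad \cO=L^2(\Gamma)\times H^1(\Gamma).
\]
Thus $|\cC U|_{\cO}^2=\int_\Gamma(|\nabla\Delta z|^2+|\Delta z|^2)\,d\Gamma$. The following hidden regularity property gives these traces a meaning.

\begin{proposition}\label{prop:trace}
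Every solution of \eqref{eq:z} has a trace $\cC U\in L^2_{\bF}(0,\tau;\cO)$, and
\[
|\cC U|_{L^2_{\bF}(0,\tau;\cO)}\le C|U^\tau|_{L^2_{\cF_\tau}(\Omega;X)}.
\]
\end{proposition}

\begin{definition}\label{def:sol}
We call $(y,\hat y)\in C_{\bF}([0,T];L^2(\Omega;H^{-1}(G)\times V^*))$ a transposition solution of \eqref{eq:y} if, for all $\tau\in(0,T]$ and all solutions of \eqref{eq:z},
\begin{equation}\label{eq:transp}
\begin{aligned}
&\E\langle\hat y(\tau),z^\tau\rangle-\E\langle y(\tau),\hat z^\tau\rangle-\langle\hat y_0,z(0)\rangle+\langle y_0,\hat z(0)\rangle\\
&\qquad=\E\int_0^\tau\big(\langle g,Z\rangle-\langle f,\hat Z\rangle+\langle h_1,\partial_\nu\Delta z\rangle-\langle h_2,\Delta z\rangle\big)\,dt .
\end{aligned}
\end{equation}
Each bracket is the natural duality pairing.
\end{definition}

\begin{proposition}\label{prop:wp}
Any initial datum in $H^{-1}(G)\times V^*$ and any controls \eqref{eq:controls} determine exactly one transposition solution of \eqref{eq:y}.
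\end{proposition}

\begin{definition}
We say that \eqref{eq:y} is exactly controllable at time $T$ when every initial datum in $H^{-1}(G)\times V^*$ can be steered to every target $(y_1,\hat y_1)\in L^2_{\cF_T}(\Omega;H^{-1}(G)\times V^*)$. That is, some controls \eqref{eq:controls} give $(y(T),\hat y(T))=(y_1,\hat y_1)$ almost surely.
\end{definition}

Our purpose is to give a short proof of the main theorem of L\"u and Wang \cite[Theorem 1.3]{LW}.

\begin{theorem}\label{thm:main}
Let $G$ be a bounded $C^4$ domain and assume \eqref{eq:coef}. Then, for every $T>0$, the system \eqref{eq:y} is exactly controllable at time $T$.
\end{theorem}

We deduce it from their observability estimate \cite[Theorem 1.5]{LW}, which we also prove anew.

\begin{theorem}\label{thm:obs}
Under the same assumptions, all solutions of \eqref{eq:z} with $\tau=T$ satisfy
\begin{equation}\label{eq:obs}
\E|U^T|_X^2\le C\,\E\int_\Sigma\big(|\nabla\Delta z|^2+|\Delta z|^2\big)\,d\Gamma dt+C\,\E\int_0^T|\bZ|_X^2\,dt .
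\end{equation}
\end{theorem}

\begin{remark}
The proof of \eqref{eq:obs} in \cite{LW} starts from a pointwise weighted identity for the full plate operator, with a space-time weight and two large parameters. It also needs a separate elliptic Carleman estimate and a cut-off in time. We work instead with the single function
\[
J(t)=\E\int_G e^{s|x|^2}\,\hat z\,\big(2x\cdot\nabla\Delta z+(n+2s|x|^2)\Delta z\big)\,dx,
\]
where the origin lies outside $\overline G$ and $s$ is large. One identity for the Laplacian, applied to $\Delta z$, $\hat z$ and $z$, shows that
\[
J'\ge s^{3/2}|J|+C^{-1}\E|U|_X^2-\text{(observed terms)}.
\]
The weight costs a factor $e^{Cs}$, while this inequality gains a factor $e^{s^{3/2}T/4}$. The gain dominates for large $s$, whatever the value of $T$. The noise causes little trouble, because $J$ is bilinear in $(z,\hat z)$ and so its It\^o correction contains the observed quantity $\hat Z$ as a factor.
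\end{remark}

For the deterministic plate, controllability in these spaces is due to Lasiecka and Triggiani \cite{LT}, who used multipliers of the form $h\cdot\nabla\Delta z$; see also Lions \cite{Lions}. The multiplier method usually reaches short times through a compactness--uniqueness argument, as in the recent paper \cite{EIMO}. That argument is not directly available here, since the Sobolev embeddings lose their compactness in spaces of random variables. Refined stochastic models were introduced for waves by L\"u and Zhang \cite{LZwave} and for beams by Yu and Zhang \cite{YZ}. Both papers, like \cite{LW}, use space-time Carleman estimates. More recently, L\"u and Wang \cite{LW26} obtained stochastic controllability by lifting samplewise deterministic controls. Their abstract framework has bounded control operators and a drift that does not contain the diffusion control, whereas \eqref{eq:y} has boundary controls and the term $a_5g$.

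Several ingredients of our proof are borrowed. Lemma \ref{lem:gauss} is the classical Carleman computation for the Laplacian with a quadratic weight (cf.\ \cite[Chapter VIII]{Hor}), with the boundary terms retained. The choice of $J$ is suggested by the convexity of Gaussian weighted norms of Schr\"odinger solutions, due to Escauriaza, Kenig, Ponce and Vega \cite{EKPV}: for the free plate, $\hat z+i\Delta z$ solves a Schr\"odinger equation, and $4sJ$ is the derivative of its squared weighted norm. Related convexity arguments give observability for parabolic equations \cite{Phung}. The Schr\"odinger factorization of the plate is used in \cite{Zhang}, and is discussed for hinged boundary conditions in \cite[Remark 1.8]{LW}. Lemma \ref{lem:rellich} is a higher-order Rellich inequality in the spirit of Pipher and Verchota \cite{PV}. Our contribution is to combine these ideas so that the fourth-order Carleman estimate is no longer needed. We use no result of \cite{LW}, and we do not revisit the non-controllability theorem proved there.

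Section \ref{sec:prelim} contains the multiplier formula and the proof of Proposition \ref{prop:trace}. The differential inequality for $J$ is derived in Section \ref{sec:weight}. Theorems \ref{thm:obs} and \ref{thm:main} follow in Sections \ref{sec:obs} and \ref{sec:main}. The routine proof of Proposition \ref{prop:wp} is in the appendix.

\section{Some preliminary results}\label{sec:prelim}

We use two standard facts of elliptic regularity on a bounded $C^4$ domain. First,
\begin{equation}\label{eq:ell}
|v|_{H^3(G)}\le C|\Delta v|_{H^1(G)},\qquad v\in V
\end{equation}
(see \cite[Theorem 8.13]{GT}). Second, $A=\Delta^2$ with domain $D(A)=H^4(G)\cap H^2_0(G)$ is positive and self-adjoint in $L^2(G)$, with compact inverse (see \cite[Section 2.5]{GGS}). Since $D(A^{1/2})=H^2_0(G)$, interpolation gives $D(A^{1/4})=H^1_0(G)$ and $D(A^{3/4})\subset V$. The last inclusion is an equality, because $\Delta^2$ maps $V$ into $H^{-1}(G)=D(A^{1/4})^*$.

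We may therefore norm $X$ by $|(z,\hat z)|_X^2=\|A^{3/4}z\|^2+\|A^{1/4}\hat z\|^2$. Then $\cA(z,\hat z)=(\hat z,-Az)$ generates a unitary group on $X$, and \eqref{eq:z} reads
\begin{equation}\label{eq:abs}
dU=(\cA U+B_1U+B_2\bZ)\,dt+(\bZ+B_3U)\,dW(t),
\end{equation}
where
\[
B_1U=(0,a_0z-a_2\cdot\nabla z),\qquad B_2\bZ=(0,a_4Z-a_3\hat Z),\qquad B_3U=(-a_5z,0).
\]
By \eqref{eq:coef}, these operators are uniformly bounded on $X$. With $\bZ+B_3U$ as the second unknown, \eqref{eq:abs} is a linear backward equation with bounded coefficients, which is the setting of \eqref{eq:bsee}. We abbreviate
\[
\psi=a_0z-a_2\cdot\nabla z-a_3\hat Z+a_4Z,\qquad \sigma=Z-a_5z .
\]

Let $P_N$ be the projection onto the first $N$ eigenfunctions of $A$, acting componentwise on pairs. It is an orthogonal projection in $X$, commutes with $\cA$, and tends strongly to the identity. For $P=P_N$ or $P=P_N-P_{N'}$, the process $PU$ is a finite-dimensional It\^o process with values in $D(A)^2$.

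Put $\cE(t)=\E|U(t)|_X^2$. Applying It\^o's formula to $|P_NU|_X^2$ and letting $N\to\infty$, we get $|\cE'|\le C(\cE+\E|\bZ|_X^2)$. Gronwall's inequality, used in both time directions, gives
\begin{equation}\label{eq:energy}
\cE(t)\le C\cE(r)+C\,\E\int_0^\tau|\bZ|_X^2\,dt',\qquad r,t\in[0,\tau].
\end{equation}
Similarly, for any fixed bounded operator $M:H^3(G)\to L^2(G)$, It\^o's formula gives the multiplier formula
\begin{equation}\label{eq:mult}
\frac{d}{dt}\E(P\hat z,MPz)=\E\big[(P\hat z,MP\hat z)-(\Delta^2Pz,MPz)+(P\psi,MPz)+(P\hat Z,MP\sigma)\big],
\end{equation}
in the sense of absolutely continuous functions. We shall use it twice. The first multiplier controls all third derivatives on the boundary at once.

\begin{lemma}\label{lem:rellich}
There is a bounded operator $M_0:H^3(G)\to L^2(G)$ such that, for all $v\in D(A)$,
\begin{equation}\label{eq:M0}
|(v,M_0v)|\le C|v|_{H^1(G)}^2,\qquad
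\int_\Gamma|\nabla^3v|^2\,d\Gamma\le 8(\Delta^2v,M_0v)+C|v|_{H^3(G)}^2 .
\end{equation}
\end{lemma}

\begin{proof}
In this proof, subscripts on $v$, $m$ and parentheses denote partial derivatives, and repeated indices are summed. Extend $\nu$ to a field $\rho\in C^2(\overline G;\mathbb R^n)$ and set
\[
m^{ijk}=\rho^i\delta^{jk}+\rho^j\delta^{ik}+\rho^k\delta^{ij}-2\rho^i\rho^j\rho^k,\qquad M_0v=m^{ijk}v_{ijk}.
\]
The tensor $m$ is symmetric, and $m^{ijk}\nu^k=\delta^{ij}$ on $\Gamma$. Since $v$ and $\nabla v$ vanish on $\Gamma$, two integrations by parts give
\[
(v,M_0v)=\int_G\Big[\tfrac12m^{ijk}_iv_jv_k+(m^{ijk}_kv)_jv_i\Big]dx .
\]
This proves the first inequality.

For the second, the product rule and the symmetry of $m$ give
\[
\Delta^2v\,M_0v=m^{ijk}\Big[(v_{prr}v_{ijk})_p-(v_{prr}v_{pjk})_i+(v_{pri}v_{pjk})_r-\tfrac12(v_{pri}v_{prj})_k\Big].
\]
We integrate by parts. The terms containing $\nabla m$ are bounded by $C|v|^2_{H^3(G)}$, so
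\begin{equation}\label{eq:q}
(\Delta^2v,M_0v)\ge\int_\Gamma q\,d\Gamma-C|v|_{H^3(G)}^2,
\end{equation}
where $q$ is the following quadratic form in $\nabla^3v$:
\[
q=(\partial_\nu\Delta v)M_0v-|\nabla\Delta v|^2+m^{ijk}\nu^rv_{pri}v_{pjk}-\tfrac12|\nabla^3v|^2 .
\]

At a given point of $\Gamma$, rotate the axes so that $\nu=e_n$. The nonzero entries of $m$ are then $m^{nnn}$ and the permutations of $m^{n\alpha\alpha}$, $\alpha<n$, and they all equal $1$. Each $v_j$ belongs to $H^3(G)$ and vanishes on $\Gamma$. Differentiating it twice along $\Gamma$ shows that, almost everywhere on $\Gamma$,
\begin{equation}\label{eq:tan}
|v_{j\alpha\beta}|\le C|\nabla^2v|,\qquad \alpha,\beta<n,\quad j\le n.
\end{equation}
Put $\kappa_1=v_{nnn}^2$ and $\kappa_2=\sum_{\alpha<n}v_{nn\alpha}^2$. If the entries in \eqref{eq:tan} are replaced by zero, then $|\nabla^3v|^2$ becomes $\kappa_1+3\kappa_2$, and $q$ becomes
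\[
\kappa_1-(\kappa_1+\kappa_2)+(\kappa_1+3\kappa_2)-\tfrac12(\kappa_1+3\kappa_2)=\tfrac12(\kappa_1+\kappa_2)\ge\tfrac16(\kappa_1+3\kappa_2).
\]
Restoring those entries and using Young's inequality, we obtain $q\ge\frac18|\nabla^3v|^2-C|\nabla^2v|^2$. Now \eqref{eq:q} and the trace inequality $|\nabla^2v|_{L^2(\Gamma)}\le C|v|_{H^3(G)}$ finish the proof.
\end{proof}

\begin{proof}[Proof of Proposition \ref{prop:trace}]
Integrate \eqref{eq:mult} over $(0,\tau)$ with $M=M_0$. Apply the first inequality of \eqref{eq:M0} to $P\hat z$ and the second to $Pz$. This gives
\[
\E\int_0^\tau|\cC PU|_{\cO}^2\,dt\le C\,\E\Big[|PU(0)|_X^2+|PU(\tau)|_X^2+\int_0^\tau\big(|PU|_X^2+\|P\psi\|^2+|P(\sigma,\hat Z)|_X^2\big)dt\Big].
\]
For $P=P_N-P_{N'}$, the right side tends to zero as $N,N'\to\infty$, by dominated convergence. Hence the following limit exists:
\begin{equation}\label{eq:tracelim}
\cC U:=\lim_{N\to\infty}\cC P_NU\quad\text{in }L^2_{\bF}(0,\tau;\cO).
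\end{equation}
Taking $P=P_N$ and using \eqref{eq:bsee} gives the required bound.

This limit is the trace in the usual sense of distributions in time. Indeed, for $\chi\in C_0^\infty(0,\tau)$, the second equation of \eqref{eq:z} shows that $\int\chi P_Nz\,dt$ converges to $\int\chi z\,dt$ in $L^2(\Omega;D(A))$.
\end{proof}

\section{A weighted estimate for the adjoint equation}\label{sec:weight}

After a translation, we may assume that $1\le|x|\le R$ on $\overline G$. For $s\ge1$, set
\[
\theta=e^{s|x|^2/2},\qquad \Lambda w=2x\cdot\nabla w+nw .
\]
From now on, $C$ is independent of $s$, while $C_s$ may depend on $s$. By the divergence theorem,
\begin{equation}\label{eq:skew}
(v,\Lambda w)=-(\Lambda v,w),\qquad v\in H^1_0(G),\quad w\in H^1(G).
\end{equation}
For a function $u$, write $w=\theta u$ and define
\begin{align*}
\cR(u)&=\int_G\big(s|\Lambda w|^2+2|\nabla w|^2+2s^2|x|^2w^2\big)\,dx,\\
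\cS(u)&=\int_\Gamma\big[\Lambda w\,\partial_\nu w+(x\cdot\nu)(s^2|x|^2w^2-|\nabla w|^2)\big]\,d\Gamma .
\end{align*}
Since $|x|\ge1$ and $\theta\nabla u=\nabla w-sxw$, every $u\in H^1(G)$ satisfies
\begin{equation}\label{eq:R}
s\|\Lambda(\theta u)\|^2\le\cR(u),\qquad s^2\|\theta u\|^2\le\cR(u),\qquad \|\theta\nabla u\|^2\le\cR(u).
\end{equation}

\begin{lemma}\label{lem:gauss}
For all $u\in H^2(G)$,
\begin{equation}\label{eq:gauss}
-\big(\theta\Delta u,\Lambda(\theta u)\big)=\cR(u)-\cS(u).
\end{equation}
Moreover, for all $v\in V$,
\begin{equation}\label{eq:low}
\|\theta v\|^2+\|\theta\nabla v\|^2\le2s^{-3}\cR(\Delta v).
\end{equation}
\end{lemma}

\begin{proof}
With $w=\theta u$, we have $\theta\Delta u=\Delta w-s\Lambda w+s^2|x|^2w$. Multiply this by $-\Lambda w$ and use the identities
\[
\Delta w\,\Lambda w=\Div\big(\Lambda w\,\nabla w-x|\nabla w|^2\big)-2|\nabla w|^2,\qquad
|x|^2w\,\Lambda w=\Div\big(x|x|^2w^2\big)-2|x|^2w^2 .
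\]
Integration over $G$ gives \eqref{eq:gauss}.

If $v\in V$, then $\cS(v)=0$. By \eqref{eq:gauss} and \eqref{eq:R}, $\cR(v)\le s^{-1/2}\|\theta\Delta v\|\,\cR(v)^{1/2}$. Hence
\[
\cR(v)\le s^{-1}\|\theta\Delta v\|^2\le s^{-3}\cR(\Delta v),
\]
and \eqref{eq:low} follows from \eqref{eq:R}.
\end{proof}

Our second multiplier is
\begin{equation}\label{eq:M}
Mv=\theta\Lambda(\theta\Delta v)=e^{s|x|^2}\big(2x\cdot\nabla\Delta v+(n+2s|x|^2)\Delta v\big).
\end{equation}
For a solution of \eqref{eq:z} with $\tau=T$, put
\[
J(t)=\E(\hat z(t),Mz(t)),\qquad \cN(t)=\E\big(|\cC U(t)|_{\cO}^2+|\bZ(t)|_X^2\big).
\]

\begin{theorem}\label{thm:ode}
There is $s_0\ge1$, independent of the solution, such that for all $s\ge s_0$ the function $J$ is absolutely continuous and
\begin{equation}\label{eq:ode}
J'\ge s^{3/2}|J|+C^{-1}\cE-C_s\cN\qquad\text{a.e. in }(0,T).
\end{equation}
\end{theorem}

\begin{proof}
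Let $K=\E[\cR(\hat z)+\cR(\Delta z)]$. From \eqref{eq:R}, \eqref{eq:ell} and $\theta\ge1$, we get
\begin{equation}\label{eq:K}
\cE\le CK,\qquad |J|\le\E\big[\|\theta\hat z\|\,\|\Lambda(\theta\Delta z)\|\big]\le\tfrac12s^{-3/2}K .
\end{equation}

\emph{Step 1. The derivative of $J$.} For $v\in D(A)$, formulas \eqref{eq:skew} and \eqref{eq:gauss} give
\[
(v,Mv)=-\big(\Lambda(\theta v),\theta\Delta v\big)=\cR(v),\qquad
-(\Delta^2v,Mv)=\cR(\Delta v)-\cS(\Delta v).
\]
Insert these in \eqref{eq:mult} with $P=P_N$, integrate in time, and let $N\to\infty$. The interior terms converge because $\cR$ is continuous on $H^1(G)$ and $M$ is bounded from $H^3(G)$ to $L^2(G)$. The boundary term converges by \eqref{eq:tracelim}, since $\cS(\Delta z)$ is a bounded quadratic form in $\cC U\in\cO$. Thus $J$ is absolutely continuous and
\begin{equation}\label{eq:Jprime}
J'=K+\E\big[(\psi,Mz)+(\hat Z,M\sigma)-\cS(\Delta z)\big].
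\end{equation}

\emph{Step 2. The remainder.} By \eqref{eq:low} and \eqref{eq:R},
\[
|(a_0z-a_2\cdot\nabla z,Mz)|\le C\big(\|\theta z\|+\|\theta\nabla z\|\big)\|\Lambda(\theta\Delta z)\|\le Cs^{-2}\cR(\Delta z).
\]
Choose $s_0$ so that $Cs_0^{-2}\le\frac18$. Every other term in the bracket of \eqref{eq:Jprime} contains an observed factor:
\begin{equation}\label{eq:observed}
|(a_4Z-a_3\hat Z,Mz)|+|(\hat Z,M\sigma)|+|\cS(\Delta z)|\le C_s\big(|\bZ|_X|U|_X+|\bZ|_X^2+|\cC U|_{\cO}^2\big).
\end{equation}
By Young's inequality and $\cE\le CK$, the expectation of the right side is at most $\frac18K+C_s\cN$. Hence $J'\ge\frac34K-C_s\cN$ for $s\ge s_0$. Writing $\frac34K=\frac12K+\frac14K$ and using \eqref{eq:K}, we obtain \eqref{eq:ode}.
\end{proof}

\section{Proof of the observability estimate}\label{sec:obs}

\begin{proof}[Proof of Theorem \ref{thm:obs}]
Let $s\ge s_0$ and $\varphi(t)=\exp\big(s^{3/2}\min\{t,T-t\}\big)$. Since $|\varphi'|=s^{3/2}\varphi$ almost everywhere, \eqref{eq:ode} gives
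\[
(\varphi J)'\ge\varphi\,(C^{-1}\cE-C_s\cN).
\]
We have $\varphi(0)=\varphi(T)=1$, and $\varphi\ge e^{s^{3/2}T/4}$ on $[T/4,3T/4]$. Therefore
\[
e^{s^{3/2}T/4}\int_{T/4}^{3T/4}\cE\,dt\le C\big(|J(0)|+|J(T)|\big)+C_s\int_0^T\cN\,dt .
\]
By \eqref{eq:M} and \eqref{eq:bsee}, $|J(0)|+|J(T)|\le Cse^{sR^2}\cE(T)$. By \eqref{eq:energy}, $\cE(T)\le C\cE(t)+C\int_0^T\cN\,dr$ for every $t$. Combining these three inequalities, we find
\[
\cE(T)\le Cs\,e^{sR^2-s^{3/2}T/4}\,\cE(T)+C_s\int_0^T\cN\,dt .
\]
The coefficient of $\cE(T)$ on the right tends to zero as $s\to\infty$. Fixing $s$ so that it is at most $\frac12$ gives \eqref{eq:obs}.
\end{proof}

\begin{remark}
For $G=(1,2)$, the endpoint $x=1$ contributes $-(w_x^2+ww_x+s^2w^2)\le0$ to $\cS$, so it can be dropped from the lower bound for \eqref{eq:Jprime}. The same proof then gives \eqref{eq:obs} with observation at $x=2$ only. This recovers the one-sided estimate of \cite{YZ}, as stated in \cite[Remark 1.7]{LW}.
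\end{remark}

\section{Proof of Theorem \ref{thm:main}}\label{sec:main}

Set $Y=(\hat y,-y)$, $Y_0=(\hat y_0,-y_0)$, $k=(g,-f)$ and $h=(h_1,-h_2)$. Identify $X^*$ with $X$ and $\cO^*$ with $\cO$ by the Riesz maps. Then \eqref{eq:transp} becomes
\begin{equation}\label{eq:dual}
\E\langle Y(\tau),U^\tau\rangle_X-\langle Y_0,U(0)\rangle_X=\E\int_0^\tau\big(\langle k,\bZ\rangle_X+\langle h,\cC U\rangle_{\cO}\big)\,dt .
\end{equation}

\begin{proof}[Proof of Theorem \ref{thm:main}]
Define
\[
L:L^2_{\cF_T}(\Omega;X)\to L^2_{\bF}(0,T;X\times\cO),\qquad LU^T=(\bZ,\cC U).
\]
This operator is bounded by \eqref{eq:bsee} and Proposition \ref{prop:trace}, and bounded below by Theorem \ref{thm:obs}. Hence $L^*L$ is invertible. Let $\bar Y$ be the solution with datum $Y_0$ and zero controls. For $\tau=T$, identity \eqref{eq:dual} says that $Y(T)=\bar Y(T)+L^*(k,h)$. Given a target $Y_1=(\hat y_1,-y_1)$, the controls
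\[
(k,h)=L(L^*L)^{-1}\big(Y_1-\bar Y(T)\big)
\]
are admissible and give $Y(T)=Y_1$.
\end{proof}

\begin{remark}
Remark 1.1 of the revised version of \cite{LW} leaves open how to treat an additional drift term $a_6f$ in the first equation of \eqref{eq:y}. The proof above covers it when $a_6\in L^\infty_{\bF}(0,T;W^{1,\infty}(G))$.

In the adjoint equation, $\psi$ gains the term $a_3a_6\hat z$, and $\hat Z\,dW$ becomes $(\hat Z-a_6\hat z)\,dW$. Solutions are again defined by \eqref{eq:transp}. Only the bounded operators $B_1$ and $B_3$ change, so Section \ref{sec:prelim} and the appendix still apply. The bracket in \eqref{eq:Jprime} gains three terms:
\[
-(a_6\hat z,MZ),\qquad (a_3a_6\hat z,Mz),\qquad (a_6\hat z,M(a_5z))=-\big(\Lambda(a_6\theta\hat z),\theta\Delta(a_5z)\big).
\]
The first is bounded as in \eqref{eq:observed}. By \eqref{eq:R} and \eqref{eq:low},
\[
\|\Lambda(a_6\theta\hat z)\|\le Cs^{-1/2}\cR(\hat z)^{1/2},\qquad \|\theta\Delta(a_5z)\|\le Cs^{-1}\cR(\Delta z)^{1/2}.
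\]
Together with \eqref{eq:R}, this bounds the expectations of the last two terms by $Cs^{-3/2}K$. They are absorbed after enlarging $s_0$, and the rest of the proof is unchanged.
\end{remark}

\appendix
\section{Proof of the well-posedness}

\begin{proof}[Proof of Proposition \ref{prop:wp}]
We use the form \eqref{eq:dual} of the definition. Uniqueness is immediate, because $U^\tau$ is arbitrary.

For existence, apply Proposition \ref{prop:trace} with all $a_i=0$ and deterministic data. It gives $\int_0^T|\cC e^{r\cA}\xi|_{\cO}^2\,dr\le C|\xi|_X^2$ for $\xi\in X$. Hence
\[
\langle\Phi(t),\xi\rangle_X=\int_0^t\langle h(r),\cC e^{r\cA}\xi\rangle_{\cO}\,dr
\]
defines an adapted $X$-valued process with $|\Phi(t)-\Phi(t')|_X\le C|h|_{L^2(t',t;\cO)}$ for $t'\le t$. In particular, $\Phi\in C_{\bF}([0,T];L^2(\Omega;X))$. Since the $B_j$ are uniformly bounded, Picard iteration in this space solves
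\[
Y(t)=e^{t\cA}\big(Y_0+\Phi(t)\big)-\int_0^te^{(t-r)\cA}(B_1^*Y+B_3^*\beta)\,dr+\int_0^te^{(t-r)\cA}\beta\,dW(r),
\]
where $\beta=k-B_2^*Y$. The operator $\cC P_N:X\to\cO$ is bounded, and
\[
dP_NY=\big[\cA P_NY+(\cC P_N)^*h-P_N(B_1^*Y+B_3^*\beta)\big]dt+P_N\beta\,dW(t).
\]
By It\^o's formula, \eqref{eq:abs} and $\cA^*=-\cA$, the derivative of $\E\langle P_NY,P_NU\rangle_X$ equals
\[
\E\big[\langle h,\cC P_NU\rangle_{\cO}-\langle B_1^*Y+B_3^*\beta,P_NU\rangle_X+\langle P_NY,B_1U+B_2\bZ\rangle_X+\langle P_N\beta,\bZ+B_3U\rangle_X\big].
\]
Integrate over $(0,\tau)$ and let $N\to\infty$, using \eqref{eq:tracelim}. The terms with $B_1$ and $B_3$ cancel, and $B_2^*Y+\beta=k$. What remains is \eqref{eq:dual}.
\end{proof}

\end{document}
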